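# An Approximate Max-Flow Min-Cut Theorem for the Sum Capacity of Interference Networks with Cooperating Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receivers that share a backhaul can undo interference, but beyond two users little is known about how much of it a given backhaul can undo. We study the sum capacity of the $K$-user Gaussian interference channel with a fixed channel matrix, whose receivers confer interactively over an arbitrary network of symmetric rate-limited links. We compare the loss relative to full cooperation with an explicit cut formula $F$.

For every channel matrix, the loss is at most $F$ plus two bits per user once the link capacities are multiplied by a factor $O(\log K\cdot\log\log\mathsf{INR})$. Conversely, on the original links every strategy loses at least $F$ minus six bits per user when interference is weak. Here "weak" means that each user's SNR is at least the product of the interference-plus-noise levels that it suffers and causes. For interference of any strength, every strategy loses at least $F/2$, up to one bit per user and a term measuring the ill-conditioning of the channel. The factor on the backhaul cannot be reduced below order $\sqrt{\log K}$.

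The strategy has two ingredients: (1) power control and a random clustering of the users, and (2) a tree protocol in each cluster, whose load on an edge is governed by the mutual information across that edge.

## I. Introduction

The capacity of the two-user Gaussian interference channel is known to within one bit [2]. With more users, interference alignment enters [3], and no comparable general result is available. An important exception is due to Geng, Naderializadeh, Avestimehr, and Jafar [4]. When interference is weak enough, power control with interference treated as noise is optimal to within $\log(3K)$ bits per user.

In practice, receivers are often joined by a backhaul. Wang and Tse [1] asked what such links are worth, and answered the question for two users to within two bits. They found a linear region, where a cooperation bit is worth one data bit or half of one, followed by saturation near the full-cooperation rate. Later work added antennas [5] and sharpened the outer bounds [6]. For more users, Ntranos, Maddah-Ali, and Caire [7] and Kananian, Maddah-Ali, and Khalaj [8] studied degrees of freedom against average backhaul load for generic channels. Wigger, Timo, and Shamai [9] treated a linear Wyner network. We know of no approximation that covers any number of users, unequal and possibly non-generic gains, and a prescribed backhaul topology.

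This paper gives one for the sum capacity. Let $L(C)$ be the sum rate lost, relative to full cooperation, with backhaul $C$. Let $C(A)$ be the backhaul capacity entering a set $A$ of receivers. Define

$$F(C)=\inf_{p}\max_{\Pi}\Big\{\sum_i\log\frac1{p_i}+\sum_{A\in\Pi}\Big[\log\det\big(\mathbf I+H_{A,A^c}P_{A^c}H_{A,A^c}^\dagger\big)-C(A)\Big]\Big\},\tag{1}$$

where $p\in(0,1]^K$ lists the transmit powers, $P=\mathrm{diag}(p)$, and $\Pi$ ranges over partitions of the users. The bracket compares the interference entering $A$ with the backhaul entering $A$. We prove the following, with $\beta=O(\log K\cdot\log\log\mathsf{INR})$.

- For every channel matrix, $L(\beta C)\le F(C)+2K$.
- Under the weak interference condition (2), $L(C)\ge F(C)-6K$.
- For every channel matrix, $L(C)\ge\frac12F(C)-\Delta-K$. The defect $\Delta$ is $O(K)$ for well-conditioned channels.
- Suppose $\Delta=O(K)$ and the backhaul covers the part of the interference above $\sqrt{\mathsf{SNR}}$. Then $L(C)\ge F(3C)-O(K)$, even if (2) fails.

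The lower bounds hold for all codes and any number of conferencing rounds. The two exchange rates of [1] turn out to be the extreme cases $L\approx F$ and $L\approx F/2$.

We call $\beta$ the *stretch*. It plays the role of the logarithmic factor in the flow-cut theorem of Leighton and Rao [10]. Kannan and Viswanath [11] carried that theorem to several classes of wireless networks, with the factor applied to the data rates. Here it applies to the backhaul, and under weak interference the error in rate is additive. Using a recent theorem of Cao [12], we show that the stretch cannot be bounded by a constant.

Our protocol keeps the order of operations of [1]: quantize, decode, then report back. Its sweeps over a tree resemble those of hierarchical linear solvers [13], and each report is a Gaussian information bottleneck [14]. The trees come from the embedding theorem of Fakcharoenphol, Rao, and Talwar [15], used through duality as in Räcke [16]. The converse combines a genie as in [1], [2] with the entropy inequality of Zamir and Feder [17]. The step that joins the two sides is an identity: when tree edges are cut at random, the cost of cooperating inside the clusters is controlled by the derivative of the interference between them.

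Section II formulates the problem, and Section III motivates the strategy. Section IV describes it and gives its rates. Section V gives the outer bounds and the main theorem. Section VI draws consequences for the gain from cooperation, including an application to two-dimensional wave propagation.

## II. Problem Formulation

### A. Channel Model

*1) Transmitter-receiver links.* There are $K\ge2$ single-antenna pairs, and

$$y=Hx+z .$$

The matrix $H\in\mathbb C^{K\times K}$ is fixed and known to all. The noise is $\mathcal{CN}(0,\mathbf I)$, independent over time. Each input has average power at most one. Define

$$\mathsf{SNR}_i=|h_{ii}|^2,\qquad \mathsf{INR}_i=\sum_{j\ne i}|h_{ij}|^2,\qquad \mathsf{LNR}_i=\sum_{j\ne i}|h_{ji}|^2 .$$

The last quantity is the leakage caused by user $i$. Interference is *weak* if

$$\mathsf{SNR}_i\ge(1+\mathsf{INR}_i)(1+\mathsf{LNR}_i)\quad\text{for all }i.\tag{2}$$

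This is essentially the condition of [4], with total interference in place of the strongest link.

*2) Receiver-cooperative links.* Receivers $i$ and $j$ are joined by a noiseless link of capacity $C_{ij}=C_{ji}\ge0$ in each direction.

### B. Strategies, Rates, and Loss

Transmitter $i$ encodes an independent uniform message of rate $R_i$ into $N$ symbols. The receivers then confer for any finite number of rounds on a fixed schedule, with at most $NC_{ij}$ bits sent from $i$ to $j$. Finally receiver $i$ decodes message $i$. Rates are achievable if the average error probability can be made to vanish.

The causal strategies of [1] are a special case. Our own strategy uses a number of rounds independent of $N$, so pipelining makes it causal.

Let $R_{\rm sum}(C)$ be the supremum of achievable sum rates. The full-cooperation sum capacity and the *loss* are

$$R_{\rm full}=\log\det(\mathbf I+HH^\dagger),\qquad L(C)=R_{\rm full}-R_{\rm sum}(C).$$

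### C. Notations

- Logarithms are binary. The letters $c,c_0$ denote positive absolute constants, and $c$ may change between statements.
- For a matrix $G$ and a set $A$, let $\rho_G(A)=\log\det(\mathbf I+G_{A,A^c}G_{A,A^c}^\dagger)$ and $C(A)=\sum_{i\in A,\,j\notin A}C_{ij}$.
- For a partition $\Pi$, let $\rho_G(\Pi)$ and $C(\Pi)$ be the corresponding sums over its parts.
- The *excess* of $G$ over $C$ is $D(G,C)=\max_\Pi[\rho_G(\Pi)-C(\Pi)]\ge0$.
- With $a(p)=\sum_i\log(1/p_i)$, formula (1) reads $F(C)=\inf_p[a(p)+D(HP^{1/2},C)]$.
- Let $S_i=1+\mathsf{SNR}_i+\frac12(\mathsf{INR}_i+\mathsf{LNR}_i)$ and $S=\mathrm{diag}(S_i)$. The *defect* is $\Delta=\sum_i\log S_i-R_{\rm full}$. It is nonnegative by Hadamard's inequality.

## III. Motivation of the Strategy

Three informal examples show what a general strategy has to do. In each, the interference lies about $b$ bits above the noise.

First, let $m$ transmitters interfere with $m$ other receivers through a rank-one block. Forwarding the interfering signals across the cut costs $mb$ bits. Forwarding the one linear combination that is actually heard costs $b$ bits. Hence the links should carry linear combinations, and their load should be measured by a log-determinant.

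Second, let several receivers hear the same mixture of distant transmitters, without interfering with one another. One of them can decode at a reduced rate, subtract its codeword, and pass the mixture to the rest. Hence receivers should report after decoding as well as before.

Third, let $m$ transmitters interfere with one receiver, which is the center of a star-shaped backhaul. Cancellation costs $mb$ bits and gains only $b$. Hence the strategy must also decide where to leave interference alone.

The tree protocol below handles the first two points. The random clustering handles the third.

## IV. A Tree Strategy

### A. Transmission Scheme

Fix $p$ and a partition $\Pi$ into clusters. User $i$ uses an i.i.d. Gaussian codebook of power $0.9p_i$, and each cluster treats the others as noise. In this section and Appendices A and B we normalize the inputs, so that

$$y=Gx+z,\qquad G=\sqrt{0.9}\,HP^{1/2},\qquad x\sim\mathcal{CN}(0,\mathbf I).$$

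Put $w_i=(x_i,y_i)$. Then $h(w_B)=2|B|\log\pi e+\rho_G(B)$, so for $B\subseteq A$,

$$I(w_B;w_{A\setminus B})=\rho_G(B)+\rho_G(A\setminus B)-\rho_G(A).\tag{3}$$

Subadditivity of entropy gives

$$\sum_{A\in\Pi}I(x_A;y_A)\ge\log\det(\mathbf I+GG^\dagger)-\rho_G(\Pi)\ge R_{\rm full}-a(p)-\tfrac K4-\rho_G(\Pi).\tag{4}$$

The last step uses $\det(\mathbf I+HQH^\dagger)\ge\det Q\,\det(\mathbf I+HH^\dagger)$ for $Q=0.9P\preceq\mathbf I$.

### B. Cooperative Protocol

The basic operation is to summarize a vector $u$ for a target $o$.

**Lemma 4.1 (Summaries).** *Let $(u,o)$ be jointly proper Gaussian with $I(u;o)<\infty$, and let $0<\delta\le1$. There are $r\le\min(\dim u,\dim o)$ and a matrix $\Lambda$ such that $m=\Lambda u+\xi$, with independent $\xi\sim\mathcal{CN}(0,\mathbf I_r)$, satisfies*

$$I(u;o\mid m)\le r\delta\log e,\qquad \sum_{k=1}^r\log\mathrm{Var}(m_k)\le I(u;o)+r\log\frac2\delta .$$

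*Proof.* Take canonical coordinates. These are independent pairs $(u_k,o_k)$ with unit variances and correlations $\varrho_k\in(0,1)$, and all remaining coordinates are independent. Set $m_k=u_k/\sqrt{\delta(1-\varrho_k^2)}+\xi_k$.

Then $\mathrm{Var}(u_k|m_k)\le\delta(1-\varrho_k^2)$, so $\mathrm{Var}(o_k|m_k)\le(1+\delta)\mathrm{Var}(o_k|u_k)$. Also $\mathrm{Var}(m_k)\le2/(\delta(1-\varrho_k^2))$. Take logarithms and sum over $k$. ∎

Arrange a cluster $A$ as the leaves of a rooted tree, whose vertices are processors and whose edges are links. Vertex $v$ has depth $t_v$ and leaf set $B_v$. Every summary sent on the edge above $v$ uses $\delta_v=2^{-t_v-5}$ and fresh noise.

*First reports.* Working upward, each non-root vertex $v$ sends its parent a summary $m_v$ for the target $w_{A\setminus B_v}$. Leaf $i$ summarizes $y_i$. Any other vertex summarizes the first reports of its children.

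*Visits.* The tree is then visited depth first. A vertex $v$ is entered with a briefing $d_v$, which is empty at the root. It visits its children $1,2,\dots$ in order. To child $j$ it sends a summary $d_j$ of

$$(d_v,\ n_{<j},\ m_{>j})$$

for the target $w_{B_j}$. Here $n_{<j}$ denotes the second reports of the children already visited.

*Decoding and second reports.* When leaf $i$ is visited, it decodes from $(y_i,d_i)$ and thereby learns $w_i$. At the end of its visit, each non-root vertex $v$ sends its parent a summary $n_v$ for the target $w_{A\setminus B_v}$. Leaf $i$ summarizes $w_i$. Any other vertex summarizes the second reports of its children.

On the actual links, each noise $\xi$ is realized by a dithered scalar quantizer.

### C. Achievable Rates

**Theorem 4.2 (One cluster).** *The protocol achieves a sum rate of at least $I(x_A;y_A)-|A|/2$ for the users of $A$. Counting both directions, the edge above $v$ carries at most*

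$$3\,I(w_{B_v};w_{A\setminus B_v})+6(t_v+7)|B_v|$$

*bits per channel use.*

*Proof.* See Appendix A. The main point is a chain-rule argument showing that the imprecision of a report is paid once per level of the tree, however many users rely on it. ∎

It remains to choose clusters and trees that fit the given backhaul.

**Theorem 4.3 (Arbitrary backhaul).** *For every $H$, every $C$, and every $\varepsilon\in(0,1]$,*

$$L(\beta C)\le(1+\varepsilon)F(C)+K\qquad\text{whenever }\ \beta\ge c\log K\cdot\log(2/\varepsilon).$$

*The same bound holds with $\varepsilon=0$ whenever $\beta\ge cK\log K$.*

*Proof.* See Appendix B. We put prices on the links, embed the resulting distances in a tree, and cut each tree edge at a rate equal to its length. By (3), the information that an edge has to carry equals the increase in $\rho_G(\Pi)$ if that edge were cut. This yields a differential inequality comparing the cost of the strategy with the cut formula. ∎

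## V. Characterization of the Sum Capacity

### A. Outer Bounds

Define

$$E(C)=D(S^{-1/4}H,C)+D(HS^{-1/4},C).$$

This is the part of the interference above the level $\sqrt{S_i}$ that the backhaul fails to cover.

**Lemma 5.1 (Outer bounds).** *The following hold for every backhaul $C$.*

*(a) For every $H$, $\ L(C)\ge\frac12F(C)-\Delta-K$.*

*(b) If (2) holds, $\ L(C)\ge F(C)-6K$.*

*(c) For every $H$, $\ L(C)\ge F(3C)-E(C)-\Delta-2K$.*

*Proof.* Details are in Appendix C. The difficulty is that the optimization over $p$ in (1) comes before that over $\Pi$. From an arbitrary code we must therefore extract one power vector that serves all partitions. We take $p_j$ to be the entropy power of a slightly noisy copy of codeword $j$, capped at one. The Zamir–Feder inequality then bounds the interference entering every set of receivers at once. ∎

### B. Sum Capacity to Within a Constant Gap per User, up to a Stretch

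**Theorem 5.2 (Main theorem).** *Let*

$$\beta=c\log K\cdot\min\Big\{K,\ \log\log\big(4+\max_i\mathsf{INR}_i\big)\Big\}.$$

*For every channel matrix and every symmetric backhaul,*

$$\max\Big\{\tfrac12F(C)-K,\ \ F(3C)-E(C)-2K\Big\}-\Delta\ \le\ L(C)\ \le\ F(C/\beta)+2K .$$

*If interference is weak in the sense of (2), then*

$$R_{\rm full}-F(C/\beta)-2K\ \le\ R_{\rm sum}(C)\ \le\ R_{\rm full}-F(C)+6K .$$

*Proof.* The lower bounds on $L$ are Lemma 5.1. Taking $p_i=1$ and using Hadamard's inequality gives $F\le\sum_i\log(1+\mathsf{INR}_i)$ for every backhaul. Apply Theorem 4.3 to $C/\beta$, with either $\varepsilon=0$ or $\varepsilon=1/\log(2+\max_i\mathsf{INR}_i)$. In both cases $\varepsilon F\le K$. ∎

**Remark 5.3 (Size of the defect).** Suppose $\mathsf{INR}_i,\mathsf{LNR}_i\le b\,\mathsf{SNR}_i$ for all $i$. Give the direct links independent uniform phases, as in [1]. Then $\mathrm E\,\Delta\le K\log(2+b)$.

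To see this, let $T=\{i:\mathsf{SNR}_i\ge1\}$. We have $R_{\rm full}\ge\log|\det H_{T,T}|^2$. Jensen's formula, applied to one phase at a time, shows that the mean of the right side is at least $\sum_{i\in T}\log\mathsf{SNR}_i$. Finally $S_i\le(2+b)\max(1,\mathsf{SNR}_i)$.

### C. The Stretch Is Necessary

**Theorem 5.4.** *For arbitrarily large $K$ there is a family of $K$-user networks, all satisfying (2) and $F(C)=0$, on which $L(\beta C)$ is unbounded for every fixed $\beta<c\sqrt{\log K}$.*

*Proof.* See Appendix D, where interference cancellation is used to solve the wired multiple-unicast problem of [12]. ∎

**Remark 5.5 (What is left open).** We do not determine the best stretch, or whether the factor $\log\log\mathsf{INR}$ is needed. Outside the regimes of Lemma 5.1(b) and (c), a factor of two in the loss remains, together with the defect. The results concern the sum capacity and not the whole capacity region.

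## VI. The Gain from Receiver Cooperation in Networks

### A. Exchange Rates

For the symmetric two-user channel, (1) gives $F(C)=2(\log(1+\mathsf{INR})-C)^+$. Put $\mathsf{INR}=\mathsf{SNR}^\alpha$ and $C=\kappa\log\mathsf{SNR}$. The degrees-of-freedom formula of [1] then reads, to leading order,

$$L=F\quad(\alpha\le\tfrac12),\qquad\qquad L=\tfrac12F\quad(\tfrac23\le\alpha<1).$$

Thus the coefficient $\frac12$ in Theorem 5.2 is sharp. The theorem says that, up to the stretch and the defect, no network falls outside these two extremes, whatever alignment or structured coding it uses.

**Corollary 6.1 (Gain under weak interference).** *Assume (2), and put $\Gamma=F(0)-F(C)$. With $\beta$ as in Theorem 5.2,*

$$(\Gamma-8K)/\beta\ \le\ R_{\rm sum}(C)-R_{\rm sum}(0)\ \le\ \Gamma+8K .$$

*Proof.* Apply Theorem 5.2 at $0$, $C$, and $\beta C$. For the lower bound, use the strategy for $\beta C$ during a fraction $1/\beta$ of the time, and no cooperation otherwise. ∎

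### B. The Saturation Point

**Corollary 6.2 (Cut condition).** *Let $H$ be arbitrary. If*

$$\rho_H(A)+\rho_H(A^c)\le2C(A)\quad\text{for all }A,\tag{5}$$

*then $R_{\rm sum}(\beta C)\ge R_{\rm full}-K$ for $\beta=c\log K$. Conversely, every backhaul satisfies (5) up to an additive term $2(L(C)+\Delta+K)$.*

*Proof.* Condition (5) implies $F(2C)=0$, so Theorem 4.3 applies with $\varepsilon=1$. For the converse, take $\Pi=\{A,A^c\}$. Each column of $H$ enters only one of the two determinants, so $\rho_H(\Pi)\le a(p)+\rho_{HP^{1/2}}(\Pi)$ for every $p$. Hence $\rho_H(\Pi)-2C(A)\le F(C)$, and Lemma 5.1(a) applies. ∎

### C. Wave Propagation

Physical channel matrices are far from generic, since the number of modes crossing a curve is limited by its length [18]. Corollary 6.2 turns this limitation into a guarantee.

Let $K=n^2$ users occupy an $n\times n$ array of unit cells. Cell $i$ contains a transmitter at $\tau_i$ and a receiver at $r_i\ne\tau_i$. The field $u_a$ of an antenna at $a$ solves the two-dimensional Helmholtz equation $\nabla^2u_a+k^2u_a=-\delta_a$ and is reciprocal: $u_a(b)=u_b(a)$. The gains are $h_{ij}=\sqrt{P_0}\,u_{\tau_j}(r_i)$.

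The wavenumber $k$ may be any bounded function of position, subject to one condition. Within distance $1/4$ of the cell boundaries there are no antennas, $k$ equals a constant $k_0\ge1$, and every $|u_a|$ is at most $U$.

**Corollary 6.3 (Local links suffice).** *In this model let $\ell=\log\big(Kk_0(2+P_0)(2+U)\big)$. Links of capacity $ck_0\ell^2\log K$ between adjacent cells achieve $R_{\rm full}$ to within one bit per user.*

*Proof.* See Appendix E. ∎

By comparison, collecting all observations at one processor moves each of them over order $\sqrt K$ links on average.

## Appendix A: Proof of Theorem 4.2

### 1) Loads

We first take all noises $\xi$ to be Gaussian. Two facts follow by induction.

- The reports $m_v$ and $n_v$ are linear functions of $y_{B_v}$ and $w_{B_v}$, respectively, and of report noises from the subtree of $v$.
- The briefing $d_v$ is a linear function of $w_{A\setminus B_v}$ and of noises that enter neither $m_v$ nor $n_v$.

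By data processing, each of the three summaries on the edge above $v$ has $I(u;o)\le I(w_{B_v};w_{A\setminus B_v})$. Each also has dimension $r\le2|B_v|$. For reports this follows by induction from $r\le\dim u$, and for briefings from $r\le\dim o$. Each summary therefore satisfies

$$I(u;o\mid m)\le\eta_v:=2|B_v|\delta_v\log e .$$

To implement a summary, quantize the real and imaginary parts of $\Lambda u$ with step $\sqrt6$ and a subtractive dither. The result is $\Lambda u+\xi$, where $\xi$ is uniform, has identity covariance, and is independent of all earlier variables. All second moments are thus the same as in the Gaussian model.

The entropy of the quantizer index given the dither is $h(\Lambda u+\xi)-h(\xi)$ [19]. By Lemma 4.1, this is at most

$$\sum_k\log\Big(\frac{\pi e}6\mathrm{Var}(m_k)\Big)\le I(u;o)+r\log\frac4{\delta_v},$$

with strict inequality if $r>0$. Block source coding of the three summaries gives the stated load.

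### 2) Rates

Let $Z_v$ be the sum of $\eta_{v'}$ over $v$ and its descendants. For a child $j$, we abbreviate $x_{B_j},y_{B_j},w_{B_j}$ to $x_j,y_j,w_j$. The next two claims concern the Gaussian model.

**Claim A.1.** *$I(y_{B_v};w_{A\setminus B_v}\mid m_v)\le Z_v$ and $I(w_{B_v};w_{A\setminus B_v}\mid n_v)\le Z_v$.*

*Proof.* At a leaf this is Lemma 4.1. Otherwise let $o=w_{A\setminus B_v}$, and let $u$ collect the children's first reports. Then

$$I(y_{B_v};o\mid m_v)=[I(y_{B_v};o)-I(u;o)]+I(u;o\mid m_v).$$

The last term is at most $\eta_v$. Replacing $y_j$ by $m_j$ one child at a time shows that the bracket equals

$$\sum_jI(y_j;o\mid m_{\le j},y_{>j})\le\sum_jI(y_j;w_{A\setminus B_j}\mid m_j)\le\sum_jZ_j .$$

The same argument applies to $w$ and $n$. ∎

**Claim A.2.** *For an internal vertex $v$ with briefing $d$,*

$$\sum_jh(x_j\mid y_j,d_j)\le h(x_{B_v}\mid y_{B_v},d)+\sum_j(2Z_j+\eta_j).$$

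*Proof.* Start from $h(x_{B_v}|y_{B_v},d)=\sum_jh(x_j|x_{<j},y_{B_v},d)$, and weaken the conditioning in three steps.

*Step 1.* In term $j$, replace $y_k$ by $m_k$ for all $k>j$, starting from the last child. For fixed $k$, the total increase is

$$\sum_{j<k}I(x_j;y_k\mid x_{<j},y_{<k},m_{\ge k},d)=I(x_{<k};y_k\mid y_{<k},m_{\ge k},d)\le I(w_{A\setminus B_k};y_k\mid m_k)\le Z_k .$$

Term $j$ is now $h(x_j|w_{<j},y_j,m_{>j},d)$.

*Step 2.* Replace $w_k$ by $n_k$ for all $k<j$, starting from the first child. Write $w_{(k,j)}$ for the children strictly between $k$ and $j$. The increase in term $j$ due to child $k$ is

$$I(x_j;w_k\mid n_{\le k},w_{(k,j)},y_j,m_{>j},d).$$

Adding $m_{k+1},\dots,m_j$ to the conditioning changes nothing, because the observations that they summarize are already there. With $J=(n_{\le k},m_{>k},d)$, the increase is therefore at most $I(w_j;w_k|J,w_{(k,j)})$. Summing over $j>k$ gives

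$$I(w_{>k};w_k\mid J)\le I(w_{A\setminus B_k};w_k\mid n_k)\le Z_k .$$

*Step 3.* Term $j$ is now $h(x_j|y_j,u)$, where $u=(d,n_{<j},m_{>j})$. Replacing $u$ by its summary $d_j$ adds

$$I(x_j;u\mid y_j,d_j)\le I(w_j;u\mid d_j)\le\eta_j .\qquad∎$$

Sum Claim A.2 over all internal vertices. Each $\eta_v$ occurs in $t_v$ of the sums $Z_{v'}$, so

$$I(x_A;y_A)-\sum_{i\in A}I(x_i;y_i,d_i)\le\sum_{v\ne\rm root}(2t_v+1)\eta_v\le\frac{2|A|\log e}{32}\sum_{t\ge1}\frac{2t+1}{2^t}<\frac{|A|}2 .$$

With the actual uniform noises, $I(x_i;y_i,d_i)$ is no smaller. Indeed $x_i$ is still Gaussian, and its linear estimation error has the same variance.

Finally, consider the system in which every second report is formed from the true codewords and no source code fails. Averaged over codebooks and dithers, each decoder sees a memoryless channel, so all rates below $I(x_i;y_i,d_i)$ are reliable. The actual system agrees with this one until the first error.

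Codewords that violate the power constraint have vanishing probability, thanks to the factor $0.9$. We replace them by zero, and then fix the codebooks and dithers. ∎

## Appendix B: Proof of Theorem 4.3

Fix $p$, and write $D=D(HP^{1/2},C)$. Then $\rho_G(\Pi)\le D+C(\Pi)$ for every $\Pi$.

### 1) Prices

Consider the strategies of Section IV in which each tree vertex is hosted at some receiver, each leaf is hosted at its own receiver, and each tree edge is routed along links of positive capacity. Such a strategy has a sum rate $R$ and a load $\lambda_e$ on each link $e$, counting both directions.

Time sharing makes the set of pairs $(R,\lambda)$ convex. The strategy without cooperation satisfies $\lambda\le\beta C$ strictly. By Lagrange duality, it therefore suffices to find, for every price vector $\theta\ge0$, a strategy with

$$R-\theta\cdot\lambda\ \ge\ R_{\rm full}-a(p)-(1+\varepsilon)D-K-\beta\,\theta\cdot C .\tag{6}$$

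Since $\lambda\ge0$, a limiting argument lets us assume that all prices are positive.

### 2) A tree for the prices

Let $d(i,j)$ be the price of a cheapest path from $i$ to $j$, truncated at one. This is a metric. We use the following form of the theorem of [15].

> For every metric $d$ on $K$ points there is a random rooted tree with those points as its leaves, all at the same depth, such that: edge lengths are equal within a level and halve from each level to the next; any two leaves below a vertex are at $d$-distance at most the length of its child edges; and the tree distance satisfies $\mathrm E\,d_T(i,j)\le c_0\log K\cdot d(i,j)$.

Fix a realization with

$$\sum_{i<j}C_{ij}\,d_T(i,j)\le c_0\log K\;\theta\cdot C .\tag{7}$$

Host each vertex at a leaf below it. A tree edge $f$ of length $\ell_f<1$ can then be routed at price at most $\ell_f$.

### 3) Random clusters

Delete every edge longer than $2^{-9}$. Delete each other edge $f$ independently with probability $1-e^{-s\ell_f}$, where $s\ge0$. The components partition the users into clusters $\Pi_s$. Run the tree protocol on each component, after discarding branches that contain no user.

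For a surviving edge $f$, let $\gamma_f$ be the increase in $\rho_G(\Pi_s)$ that deleting $f$ would cause. By (3), $\gamma_f$ is the mutual information in the load bound of Theorem 4.2.

An edge at depth $t$ in its component has length at most $2^{-t-8}$. The total price of the second terms in the load bound is therefore at most

$$K\sum_{t\ge1}6(t+7)2^{-t-8}=\tfrac{54}{256}K<\tfrac K4 .$$

Together with (4) and Theorem 4.2, this gives

$$R-\theta\cdot\lambda\ \ge\ R_{\rm full}-a(p)-K-\Big[\rho_G(\Pi_s)+3\sum_{f\text{ surviving}}\ell_f\gamma_f\Big].\tag{8}$$

Let $g(s)=\mathrm E\,\rho_G(\Pi_s)$. Differentiating the product measure gives

$$g'(s)=\mathrm E\sum_{f\text{ surviving}}\ell_f\gamma_f .$$

Hence the bracket in (8) has mean $g(s)+3g'(s)$.

Let $\mu$ be the minimum of $g+3g'$ on $[0,s_0]$, where $s_0=3\ln(1+1/\varepsilon)$. Then $(e^{s/3}g)'\ge\mu e^{s/3}/3$ and $g(0)\ge0$. Integrating,

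$$g(s_0)\ge(1-e^{-s_0/3})\mu=\frac{\mu}{1+\varepsilon}.$$

Users $i$ and $j$ are separated in $\Pi_{s_0}$ with probability at most $\max(s_0,2^9)\,d_T(i,j)$. By (7),

$$g(s_0)\le D+\mathrm E\,C(\Pi_{s_0})\le D+2c_0\max(s_0,2^9)\log K\;\theta\cdot C .$$

Some $s$ and some realization make the bracket in (8) at most $\mu$. This proves (6) with $\beta=4c_0\max(s_0,2^9)\log K$. Optimizing over $p$ gives the first assertion.

### 4) The case $\varepsilon=0$

Delete exactly the edges longer than $\ell_0=\min\{2^{-9},1/(6K)\}$. Inequality (8) holds for the resulting partition. Each level has at most $K$ edges, so the surviving lengths sum to at most $1/3$.

The bracket in (8) then equals $\mathrm E\,\rho_G(\Pi')$, where $\Pi'$ is obtained by deleting at most one further edge, edge $f$ with probability $3\ell_f$. Users $i$ and $j$ are separated in $\Pi'$ with probability at most $d_T(i,j)/\ell_0$. The same estimate gives (6) with $\varepsilon=0$ and $\beta=2c_0\log K/\ell_0$. ∎

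## Appendix C: Proof of Lemma 5.1

### 1) Preliminaries

For positive semidefinite $U$ and $V$,

$$\max\{\det(\mathbf I+U+V),\ \det(\mathbf I+UV)\}\le\det(\mathbf I+U)\det(\mathbf I+V).\tag{9}$$

We also use the *trace bound*: if $U\succeq0$ is $K\times K$ with trace at most $K$, then $\log\det(\mathbf I+U)\le K$. In particular, $\rho_G(\Pi)\le K$ whenever the squared magnitudes of the off-diagonal entries of $G$ sum to at most $K$.

For a block of $N$ vectors in $\mathbb C^d$, write $\bar h(V)=\frac1Nh(V)-d\log\pi e$. Matrices act on each time index separately. We need the following block form of the inequality of [17], which we prove by the method of [20].

**Claim C.1.** *Let $V_1,\dots,V_m\in\mathbb C^N$ be independent, with finite second moments and finite $\bar h(V_j)=\log q_j$. Let $z$ be independent standard Gaussian noise, and put $Q=\mathrm{diag}(q_j)$. Then $\bar h(GV+z)\ge\log\det(\mathbf I+GQG^\dagger)$ for every $G$.*

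*Proof.* Let $V'$ list the blocks $V_j/\sqrt{q_j}$ and the noise blocks. These are independent, and each has $\bar h=0$. The matrix $W=(\mathbf I+GQG^\dagger)^{-1/2}[\,GQ^{1/2}\ \ \mathbf I\,]$ has orthonormal rows. It suffices to show that $\bar h(WV')\ge0$.

For $X\in\mathbb C^n$, let $\mathrm{mmse}(X,s)$ be the least mean squared error in estimating $X$ from $\sqrt sX$ plus standard noise. Then [20]

$$h(X)=n\log\pi e-\log e\int_0^\infty\Big[\frac n{1+s}-\mathrm{mmse}(X,s)\Big]ds .$$

A noisy observation of $V'$ yields one of $WV'$ with the same $s$. Estimation errors of independent blocks are uncorrelated. Hence

$$\mathrm{mmse}(WV',s)\ge\sum_j\|W_j\|^2\,\mathrm{mmse}(V_j',s),$$

where $W_j$ is column $j$. The weights sum to the number of rows of $W$. Integrating gives $\bar h(WV')\ge\sum_j\|W_j\|^2\bar h(V'_j)=0$. ∎

### 2) Powers extracted from a code

Fix a reliable code. All variables now denote blocks, and we omit terms that vanish with the error probability.

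Choose $\sigma_j\in(0,1]$ and let $\Sigma=\mathrm{diag}(\sigma_j)$. Set $\tilde x_j=x_j+\sigma_j\tilde z_j$, with fresh standard noise $\tilde z_j$. Define $q_j=2^{\bar h(\tilde x_j)}\in[\sigma_j^2,2]$ and $p_j=\min(1,q_j)$. Then

$$\tfrac1NI(x_j;\tilde x_j)=\log(q_j/\sigma_j^2)\le1+\log(p_j/\sigma_j^2).\tag{10}$$

Replacing $x$ by $\tilde x$ in $H_{A,A^c}x_{A^c}+z_A$ raises its entropy by the information that the result carries about $\tilde z$. This information is at most $N\rho_{H\Sigma}(A)$. Claim C.1 therefore gives, for every $A$,

$$\bar h(y_A\mid x_A)\ge\rho_{HP^{1/2}}(A)-\rho_{H\Sigma}(A).\tag{11}$$

The decisions of the receivers in $A$ are determined by $y_A$ and the bits entering $A$. By Fano's inequality, for every $\Pi$,

$$\sum_iR_i\le\sum_{A\in\Pi}\tfrac1NI(x_A;y_A)+C(\Pi).\tag{12}$$

Note that $p$ does not depend on $\Pi$.

### 3) Bound (a)

Take $\sigma_j^{-2}=1+\mathsf{SNR}_j+\mathsf{LNR}_j$. Then $\rho_{H\Sigma}(\Pi)\le K$ by the trace bound. Bounding the entropy of each output by its variance, (11) and (12) give

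$$\sum_iR_i\le\sum_i\log(1+\mathsf{SNR}_i+\mathsf{INR}_i)+K-D(HP^{1/2},C).$$

Given the other inputs, the whole output vector is equivalent to a scalar observation of $x_j$ that is noisier than $\tilde x_j$. Hence $NR_j\le I(x_j;\tilde x_j)$, and (10) gives

$$\sum_jR_j\le\sum_j\log(1+\mathsf{SNR}_j+\mathsf{LNR}_j)+K-a(p).$$

Average the two bounds and use concavity of the logarithm. The result is $\sum_iR_i\le\sum_i\log S_i+K-\frac12F(C)$, which is (a).

### 4) A genie-aided bound

Give $\tilde x_A$ to the receivers in $A$:

$$I(x_A;y_A)\le\sum_{j\in A}I(x_j;\tilde x_j)+h(y_A\mid\tilde x_A)-h(y_A\mid x_A).$$

The inputs are independent, so the time-averaged covariance of $y_A-H_{A,A}\tilde x_A$ is at most

$$\Gamma_A=\mathbf I+H_{A,A}\Sigma_A^2H_{A,A}^\dagger+H_{A,A^c}H_{A,A^c}^\dagger .$$

Thus $\bar h(y_A|\tilde x_A)\le\log\det\Gamma_A$. With (10)–(12),

$$\sum_iR_i\le K+\sum_j\log\sigma_j^{-2}+\sum_{A\in\Pi}\log\det\Gamma_A+\rho_{H\Sigma}(\Pi)-\big[a(p)+\rho_{HP^{1/2}}(\Pi)-C(\Pi)\big].\tag{13}$$

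### 5) Bound (b)

Take $\sigma_j^{-2}=1+\mathsf{LNR}_j$, so that again $\rho_{H\Sigma}(\Pi)\le K$. By (2), diagonal entry $i$ of $\Gamma_A$ is at most

$$1+\mathsf{INR}_i+\sigma_i^2\mathsf{SNR}_i\le2\sigma_i^2\mathsf{SNR}_i .$$

Hadamard's inequality and the best choice of $\Pi$ in (13) give

$$\sum_iR_i\le\sum_i\log\mathsf{SNR}_i+3K-F(C).$$

It remains to show that $R_{\rm full}\ge\sum_i\log\mathsf{SNR}_i-3K$. Split $H=H_d+H_o$ into its diagonal and off-diagonal parts, and consider one channel use with standard Gaussian input. Put $e=H_d^{-1}y-x$, with covariance $K_e$. By (2),

$$\mathrm{Var}(e_j)=(1+\mathsf{INR}_j)/\mathsf{SNR}_j\le\sigma_j^2 .$$

We have $y-H_oH_d^{-1}y=H_dx+z-H_oe$. Hence

$$\bar h(H_dx\mid y)\le\bar h(z-H_oe)\le K+\log\det(\mathbf I+H_oK_eH_o^\dagger)\le3K .$$

The last step applies (9) and the trace bound to $U=\Sigma H_o^\dagger H_o\Sigma$ and $V=\Sigma^{-1}K_e\Sigma^{-1}$. Since $R_{\rm full}=\sum_i\log\mathsf{SNR}_i-\bar h(H_dx|y)$, bound (b) follows.

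### 6) Bound (c)

Take $\Sigma=S^{-1/4}$, and put $M=\Sigma H\Sigma$. Then

$$\sum_{i,j}|M_{ij}|^2\le\sum_{i,j}\frac{|h_{ij}|^2}2\Big(\frac1{S_i}+\frac1{S_j}\Big)\le K .$$

Conjugate $\Gamma_A$ by $\Sigma_A$, use $\Sigma_A^2\preceq\mathbf I$, and apply (9) and the trace bound:

$$\sum_{A\in\Pi}\log\det\Gamma_A\le\tfrac12\sum_i\log S_i+K+\rho_{\Sigma H}(\Pi).$$

By definition, $\rho_{\Sigma H}(\Pi)+\rho_{H\Sigma}(\Pi)\le E(C)+2C(\Pi)$. Substituting in (13) and choosing the best $\Pi$ gives

$$\sum_iR_i\le\sum_i\log S_i+2K+E(C)-F(3C),$$

which is (c). ∎

## Appendix D: Proof of Theorem 5.4

We use Theorem 2.1 of [12], in its version for the Shannon relaxation.

> For arbitrarily large $K$ there is a connected graph on $K$ vertices, with unicast sessions whose terminals are all distinct, such that every cut has at least as many edges as the sessions it separates, and such that the following holds. Let each edge carry one symbol per round, in a prescribed direction, for $T$ rounds. Take any polymatroid rank function in which the sources are independent of rank $\ell$, each symbol has rank at most one and is determined by its sender's sources and earlier receptions, and each source is determined by its sink's data. Then $\ell/T\le c/\sqrt{\log K}$.

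### 1) Codes with vanishing error obey the same bound

Pipelining many executions puts a code into the above round format. Its entropies form a polymatroid in which, by Fano's inequality, each source $X$ has conditional rank $o(T)$ at its sink.

Adjoin an element $e$ by the rule $h(B\cup e)=\min\{h(B)+1,\,h(B\cup X)\}$. This principal extension is again a polymatroid [21]. The new element is determined by $X$. It lowers the conditional rank of $X$ at the sink by one, or to zero. Repeating this step and forwarding the new elements gives exact decoding in $o(T)$ additional rounds.

### 2) The Gaussian network

Place one user at each vertex, with direct gain $\sqrt{1+J}$, where $J\ge1$. For each session with source $a$ and sink $b$, set $h_{ba}=\sqrt J$. All other cross gains are zero. Give each edge capacity $\kappa=\log(1+J)$. Then (2) holds, and the cut property gives $F(C)=0$.

Suppose that $L(\beta C)$ stays bounded as $J\to\infty$. Below, $O(1)$ is independent of $J$. We have $R_{\rm full}\ge\log|\det H|^2=K\kappa$, while each $R_i\le\kappa+1$. Hence there are reliable codes in which every $R_i\ge\kappa-O(1)$.

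Fix a session $(a,b)$, with messages $M_a$ and $M_b$. Given the other messages, the whole network observes $x_a$ at SNR $1+2J\le3J$, and receiver $b$ alone observes it at SNR $J$. Tripling the SNR adds at most $N\log3$ to a mutual information. Therefore

$$I(M_a;y_b\mid M_b)\ge N(\kappa-O(1)).$$

Since $I(M_a,M_b;y_b)\le N(\kappa+1)$, it follows that

$$H(M_b\mid y_b)\ge N(\kappa-O(1)).$$

### 3) Simulation on the wired graph

Let the sink outputs $y_b$ be common randomness. Node $a$ draws $M_b$ from its conditional law given $y_b$, and then draws $y_a$ given $(M_b,y_b)$. Nonterminal nodes draw their own outputs. The joint law is that of the Gaussian network, so after the conference node $b$ recovers $M_b$ with high probability.

This is a channel from $a$ to $b$, with state $y_b$ known at both ends and conditional mutual information at least $N(\kappa-O(1))$. Independent random outer codes over many repetitions achieve this rate for all sessions at once, with vanishing error. All auxiliary randomness can then be fixed.

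Each repetition uses at most $2\beta N\kappa$ bits per edge. Letting $J\to\infty$ gives $1/(2\beta)\le c/\sqrt{\log K}$. ∎

## Appendix E: Proof of Corollary 6.3

Let a cut $(A,A^c)$ separate $b\ge1$ pairs of adjacent cells, and let $\Omega$ be the union of the cells on its smaller side. The perimeter of $\Omega$ is at most $9b$. If $\Omega$ contains no full row or column, it has at most $2b$ segments on the outer boundary of the array. Otherwise $b\ge n/2$, and that boundary has length $4n$.

By Green's identity and reciprocity, for $i\in A$ and $j\notin A$,

$$h_{ij}=\pm\sqrt{P_0}\oint_{\partial\Omega}\big(u_{r_i}\,\partial_\nu u_{\tau_j}-u_{\tau_j}\,\partial_\nu u_{r_i}\big).\tag{14}$$

Split $\partial\Omega$ into $O(k_0b)$ straight pieces of length at most $\varrho=1/(4k_0)$. On the disk of radius $\varrho$ about the midpoint of a piece, each field has an expansion $\sum_m\alpha_mJ_m(k_0r)e^{\mathrm im\phi}$ with $|\alpha_mJ_m(k_0\varrho)|\le U$.

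For $0\le x\le1/4$, the value $|J_m(x)|$ is within a factor of two of $(x/2)^{|m|}/|m|!$. On the piece, mode $m$ and its gradient are therefore $O\big(k_0U(1+|m|)2^{-|m|}\big)$.

Keep the modes with $|m|\le q$. Each piece then contributes to (14) a matrix of rank at most $2q+1$. The total error has Frobenius norm $O(\sqrt{P_0}\,K^2k_0U^2q2^{-q})$, which is at most one for some $q=O(\ell)$. Formula (14) also gives $\log(1+\|H_{A,A^c}\|^2)=O(\ell)$.

Thus $O(k_0b\ell)$ singular values contribute $O(\ell)$ each to $\rho_H(A)$, and the others contribute at most $\log e$ in total. Hence $\rho_H(A)\le ck_0\ell^2b$ for every $A$, and Corollary 6.2 completes the proof. ∎
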